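# ON THE LIMITS OF PRECONDITIONING INDEPENDENT OF THE ACTIVE SET IN CONSTRAINED ELLIPTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study discrete elliptic control problems with control bounds, control cost $r\le1$, and a state constraint penalized with a parameter $\varepsilon>0$. Put $\gamma=(1+\varepsilon)/(r\varepsilon)$. The preconditioned gradient and Uzawa methods of Laitinen, Lapin and Lapin need $O(\gamma)$ iterations per digit. For the five-point Poisson equation on a square with $h\le1/(2\gamma)$, we prove that every symmetric positive definite preconditioner independent of the active set needs, in the worst case, at least $c\gamma^{1/4}/\ln\gamma$ conjugate gradient steps to reduce the error in the linearized Uzawa equation by the factor $e$. The original preconditioner needs $O(\gamma^{1/4})$ steps, so it is optimal up to the logarithm. We also treat consistent schemes built from nodewise projections and arbitrary data-independent affine maps. On quasi-uniform meshes with a discrete maximum principle, we find their best mesh-independent local convergence factor exactly. It corresponds to order $\gamma^{1/2}$ steps per digit.

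**2020 Mathematics Subject Classification:** 65K15, 65F08, 65F10, 49M41.

**Keywords:** state-constrained optimal control, Uzawa method, preconditioning, conjugate gradients, lower bounds.

## Introduction

Iterative methods for constrained control problems often use one preconditioner, chosen before the active set is known. Laitinen, Lapin and Lapin [1] analyzed such methods for problems with control cost $r$ and state penalty parameter $\varepsilon$. For $r\le1$ their mesh-independent estimates give $O(\gamma)$ iterations per digit, where $\gamma=(1+\varepsilon)/(r\varepsilon)$. They point out that their Uzawa method admits many other preconditioners. Splitting methods lower the count to $O(\gamma^{1/2})$ (see [2, 3]), and preconditioners that use the current active set were developed in [4, 5, 6]. We ask what can be achieved without that information.

The lower bounds known to us do not answer this question. Those for saddle-point methods [7, 8] and for linear solvers [9] choose the matrix adversarially and restrict access to it. The tightness example in [3] concerns one algorithm. Here the differential operator is fixed and known, any matrix may be precomputed, and only the target state and the initial guess vary. Comparing condition numbers does not suffice either, since a preconditioner may help by clustering the spectrum.

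In this paper we prove two lower bounds, each with an upper bound that matches it or nearly does.

The main one concerns the five-point Poisson equation on fine meshes and an error reduction $e^{-\ell}$ with $1\le\ell\le\gamma^{1/4}$. Every symmetric positive definite preconditioner needs at least $c\gamma^{1/4}\ell^{1/2}/\ln\gamma$ conjugate gradient steps on the linearized Uzawa equation for some active set. The preconditioner of [1] needs $O(\gamma^{1/4}\ell^{1/2})$ steps for all active sets (Theorems 2.1 and 2.2).

The second concerns schemes that may use different matrices at every step, provided they are independent of the data and satisfy a consistency condition. Under a discrete maximum principle on quasi-uniform meshes, their best mesh-independent local convergence factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number found in [1] (Theorems 2.3 and 2.4, Corollary 2.1). Both lower bounds have versions in which only the state constraint is active.

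Several tools are borrowed. Lemma 1.1 is Remez's interpolation argument [10] carried out in logarithmic measure, as in Beurling's estimates. Averaging the motion of eigenvalues over coupling parameters goes back to Wegner [11]. Theorem 1.2 uses Minsky–Papert symmetrization (see [12]); a related link between effective coefficients and convergence rates is known for composite materials [13]. The upper bounds use standard devices [14, 15, 16]. The main new step is Theorem 1.1, which makes no assumption on the preconditioner beyond symmetry and positivity.

## 1. Lower bounds for families of finite-dimensional operators

All spaces are Euclidean, and SPD means symmetric positive definite. Inequalities between symmetric operators refer to quadratic forms. Unless stated otherwise, $c$ and $C$ are positive absolute constants. We write $|E|$ for Lebesgue measure and put
$$\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

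### 1.1. Krylov methods with one preconditioner for a whole family

Let $H$ and $B$ be SPD and $\ell>0$. Denote by $\mathcal N_\ell(H,B)$ the least degree of a real polynomial $q$ such that $q(0)=1$ and $|q|\le e^{-\ell}$ on the spectrum of $B^{-1}H$.

For each step number, the min-max polynomial bound for conjugate gradients is attained by some initial error [17]. Hence $\mathcal N_\ell(H,B)$ is the worst-case number of steps that the method, with preconditioner $B$ and in exact arithmetic, needs to reduce the $H$-norm of the error by $e^{-\ell}$. No method with iterates in the same Krylov spaces needs fewer.

**Lemma 1.1.** *Let $k\ge1$, $\deg q\le k$ and $q(0)=1$. Then $E=\{x\in\mathbb R:|q(e^x)|\le e^{-\ell}\}$ is a union of at most $k$ compact intervals, and $|E|\le2\ln(1+2k/\ell)$.*

*Proof.* If $q$ is constant, then $E$ is empty. Otherwise $q^2-e^{-2\ell}$ is positive at $0$ and at infinity and has at most $2k$ roots counted with multiplicity. This proves the first statement.

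Let $|E|=2\ln\tau$ with $\tau>1$. Let $1=\hat t_0<\dots<\hat t_k=\tau^2$ be the extremal points of the Chebyshev polynomial $T_k$ transferred to $[1,\tau^2]$. Choose $x_i\in E$ with $|E\cap(-\infty,x_i]|=\ln\hat t_i$, and put $t_i=e^{x_i}$. Then $t_j/t_i\ge\hat t_j/\hat t_i>1$ for $j>i$. Lagrange interpolation of $q(0)$ at the points $t_i$ gives
$$
e^{\ell}\le\sum_i\prod_{j\ne i}\Big|1-\frac{t_i}{t_j}\Big|^{-1}
\le\sum_i\prod_{j\ne i}\Big|1-\frac{\hat t_i}{\hat t_j}\Big|^{-1}
=T_k\Big(\frac{\tau^2+1}{\tau^2-1}\Big)\le\Big(\frac{\tau+1}{\tau-1}\Big)^k\le e^{2k/(\tau-1)}.
$$
The equality holds because the values of the Lagrange basis at $0$ alternate in sign, as do the values of the Chebyshev polynomial at the nodes. Thus $\tau\le1+2k/\ell$. □

**Theorem 1.1.** *Let $B$ and $H_0$ be SPD, let $V_1,\dots,V_n$ be symmetric positive semidefinite, and put $H(p)=H_0+\sum_jp_jV_j$. For an integer $k\ge1$ and $\ell>0$ define*
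$$m=2\ln(1+2k/\ell)+5,\qquad\Gamma=2e^m .$$
*Assume that $n\ge km^2$ and that for every $j$ there is $x_j\ne0$ with*
$$V_ix_j=0\quad(i\ne j),\qquad(V_jx_j,x_j)\ge\Gamma(H_0x_j,x_j).\tag{1.1}$$
*Then there exists $p\in[0,1]^n$ such that $\mathcal N_\ell(H,B)>k$ for every symmetric $H$ satisfying*
$$e^{-1/k}H(p)\le H\le e^{1/k}H(p).\tag{1.2}$$

*Proof.* Suppose that no such $p$ exists. Write $p_j=e^{s_j}$ with $s\in[-\ln\Gamma,0]^n$, and let $\mu_1(s)\le\dots\le\mu_N(s)$ be the logarithms of the eigenvalues of $B^{-1}H(p)$. By the min-max principle, each $\mu_i$ is nondecreasing in each variable and 1-Lipschitz in the maximum norm. So, almost everywhere,
$$\partial_j\mu_i\ge0,\qquad\sum_j\partial_j\mu_i\le1.\tag{1.3}$$

Divide $\mathbb R$ into the cells $[l/k,(l+1)/k)$, $l\in\mathbb Z$. Call an index $i$ *leading* at $s$ if it is the largest index for which $\mu_i(s)$ lies in its cell. Let $\mathcal L(s)$ be the set of leading indices. We estimate the total speed of the leading eigenvalues from above and from below.

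*Few cells are occupied.* By our supposition, all $\mu_i(s)$ lie within distance $1/k$ of a set $E$ from Lemma 1.1, which depends on $s$. An interval of length $\lambda$, enlarged by $1/k$ on both sides, meets at most $k\lambda+4$ cells. Therefore
$$\#\mathcal L(s)\le k(|E|+4)\le k(m-1).\tag{1.4}$$

*Each parameter moves the spectrum across a large set.* Fix $j$ and all $s_i$ with $i\ne j$. Let the superscripts $-$ and $+$ refer to $s_j=-\ln\Gamma$ and $s_j=0$. Then $H^+\ge H^-$, and (1.1) gives
$$(H^+x_j,x_j)\ge\tfrac12(1+\Gamma)(H^-x_j,x_j).$$
So the largest eigenvalue $\lambda$ of $(H^-)^{-1}H^+$ is at least $e^m$. Take a corresponding eigenvector $x$ with $(H^-x,x)=1$, and put
$$H^1=H^-+(\lambda-1)(H^-x)\otimes(H^-x).$$
We have $H^-\le H^1\le H^+$ and $\det H^1=\lambda\det H^-$. Let $\mu_i^1$ be the logarithms of the eigenvalues of $B^{-1}H^1$. Rank-one interlacing gives
$$\mu_i^-\le\mu_i^1\le\min\{\mu_{i+1}^-,\mu_i^+\},\qquad\mu^-_{N+1}=+\infty.$$
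Consequently the set $\Xi=\bigcup_i[\mu_i^-,\mu_i^1]$ has measure $\ln\lambda\ge m$.

*Empty cells are crossed by leading eigenvalues.* Let $I$ be a cell that meets $\Xi$ and contains none of the $\mu_i^-$. Let $i$ be the largest index for which $\mu_i^-$ lies to the left of $I$. Then $\Xi\cap I\subset[\mu_i^-,\mu_i^+]$. All eigenvalues with larger indices stay to the right of $I$ as $s_j$ increases. So $i$ is leading whenever $\mu_i\in I$. Moreover,
$$\int_{-\ln\Gamma}^0\mathbf 1_{\{\mu_i\in I\}}\,\partial_j\mu_i\,ds_j=|I\cap[\mu_i^-,\mu_i^+]|\ge|I\cap\Xi|.$$
By (1.4), the cells that contain some $\mu_i^-$ have total length at most $m-1$. Summing over the other cells, we obtain
$$\int_{-\ln\Gamma}^0\sum_{i\in\mathcal L(s)}\partial_j\mu_i\,ds_j\ge1.\tag{1.5}$$

Now average $\sum_j\sum_{i\in\mathcal L(s)}\partial_j\mu_i$ over the cube $[-\ln\Gamma,0]^n$. The average is at least $n/\ln\Gamma$ by (1.5), and at most $k(m-1)$ by (1.3) and (1.4). Since $\ln\Gamma<m+1$, this gives $n<km^2$, a contradiction. □

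### 1.2. Polynomials of the active set

Let $\mathbb R^N$ carry an inner product with a diagonal matrix, and let $e_i$ be the normalized coordinate vectors. For $\chi\in\{0,1\}^N$ we write $D=\operatorname{diag}\chi$.

**Theorem 1.2.** *Let $R\ne0$ be a linear map from $\mathbb R^N$ to a Euclidean space. Put $\alpha=\|R\|^2$, and let $\phi$ be a unit vector with $RR^*\phi=\alpha\phi$. Define*
$$F(\chi)=((I+RDR^*)^{-1}\phi,\phi).$$
*Then every polynomial $Q$ of degree at most $k$ satisfies*
$$\max_{\chi\in\{0,1\}^N}|Q(\chi)-F(\chi)|\ge\frac{\alpha}{2(1+\alpha)}\rho(1+\alpha)^k-\frac14\max_i\|Re_i\|^2.\tag{1.6}$$

*Proof.* Let the $\chi_i$ be independent and equal to $1$ with probability $p\in(0,1]$. Then $\mathbb EQ$ is a polynomial in $p$ of degree at most $k$. Put $\omega=\max_i\|Re_i\|$, $p_0=1/\alpha$ and $p_1=(1+\omega^2)/\alpha$. We claim that
$$\frac{p_0}{p+p_0}\le\mathbb EF\le\frac{p_1}{p+p_1}.\tag{1.7}$$
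The left inequality follows from $F\ge((I+RDR^*)\phi,\phi)^{-1}$ and Jensen's inequality.

For the right one we use
$$F(\chi)=\min_{x=Dx}\big(\|\phi-Rx\|^2+\|x\|^2\big)$$
with the trial vector $x=tDR^*\phi/(\alpha p)$. We have $\mathbb ERx=t\phi$ and $\mathbb E\|x\|^2=t^2/(\alpha p)$. By independence,
$$\mathbb E\|Rx-t\phi\|^2\le\frac{t^2}{\alpha^2p}\sum_i(R^*\phi,e_i)^2\|Re_i\|^2\le\frac{t^2\omega^2}{\alpha p}.$$
Thus $\mathbb EF\le(1-t)^2+t^2p_1/p$. Minimizing over $t$ proves (1.7).

The two bounds in (1.7) differ by at most $p(p_1-p_0)/(p+p_0)^2\le\omega^2/4$. By Chebyshev's formula [18], the error of best uniform approximation of $1/(x_0-x)$ on $[-1,1]$ by polynomials of degree $k$ is
$$\frac{\big(x_0-\sqrt{x_0^2-1}\big)^k}{x_0^2-1},\qquad x_0>1.$$
Take $x=1-2p$ and $x_0=1+2/\alpha$. The corresponding error for $1/(1+\alpha p)$ on $[0,1]$ is the first term in (1.6), and the theorem follows. □

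## 2. Limits of iterative methods for the optimal control problem

### 2.1. The discrete problem and its active sets

We use the piecewise linear finite element problem of [1, Section 2.1] with one control, either distributed or on the Neumann boundary. Its state equation is $Ly=Su$, and we put $K=L^{-1}S$. The state and control spaces carry the inner products of their lumped mass matrices, and $K^*$ is the corresponding adjoint. For $r,\varepsilon,b>0$ the problem is
$$\min_{|u_i|\le b}\ \frac12\|Ku-y_d\|^2+\frac1{2\varepsilon}\|(Ku)^-\|^2+\frac r2\|u\|^2,\tag{2.1}$$
where $v^\pm=\max(\pm v,0)$ componentwise. Define
$$a=1+1/\varepsilon,\qquad\gamma=a/r,\qquad\sigma=\|K\|,\qquad\kappa=1+\gamma\sigma^2.$$
The number $\kappa$ is the condition number in the proof of [1, Theorem 2.1], taken with the best stability constant.

Let $\Pi$ be the projection onto the box $|u_i|\le b$. The optimality system
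$$Ku=v^+-a^{-1}v^-,\quad u=\Pi(w),\qquad\text{where }v=\eta+y_d,\quad w=-K^*\eta/r,\tag{2.2}$$
has a unique solution $z=(u,\eta)$. Here $\eta=M_y^{-1}L^T\lambda$, where $\lambda$ is the multiplier of [1] and $M_y$ is the state mass matrix. Eliminating $u$ gives the Uzawa equation
$$P(\eta)\equiv v^+-a^{-1}v^--K\Pi(w)=0.$$
In this variable, method (2.26) of [1] reads $\eta^{j+1}=\eta^j-\tau P(\eta^j)$. Its preconditioner $LM_y^{-1}L^T$ therefore corresponds to $B=I$, and other SPD preconditioners correspond to other SPD operators $B$.

We call the solution *nondegenerate* if $v_i\ne0$ and $|w_i|\ne b$ for all $i$. Let $D_y$ and $D_u$ be the diagonal indicator matrices of $\{v_i<0\}$ and $\{|w_i|<b\}$, and put $A=I+D_y/\varepsilon$. Near a nondegenerate solution $P$ is affine, with Jacobian
$$H=A^{-1}+r^{-1}KD_uK^*.$$
If $D_u=I$, the objective of (2.1) is locally quadratic, with Hessian
$$\widehat H=rI+K^*AK.$$
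Since $H$ is invertible, the solution is locally an affine function of $y_d$. Its derivative $z'=(u',\eta')$ in a direction $g$ satisfies
$$\eta'=AKu'-g,\qquad u'=-D_uK^*\eta'/r.\tag{2.3}$$

Let $\mathbf 1$ denote the vector of ones. We use two assumptions:

- **(A)** $K$ is injective and all components of $K\mathbf 1$ are positive.
- **(B)** $K$ is invertible.

The control nodes are among the free state nodes, so $K$ is injective. Thus (A) holds under the discrete maximum principle, by which we mean that $L^{-1}$ has positive entries. Assumption (B) holds for distributed control in the whole domain.

**Lemma 2.1.** *Let $\chi$ be any vector of zeros and ones of the appropriate length, and let $D=\operatorname{diag}\chi$.*

*(a) Under (A), some $y_d$ has a nondegenerate solution with $D_y=I$ and $D_u=D$.*

*(b) Under (B), there are arbitrarily small $y_d$ having nondegenerate solutions with $D_y=D$ and $D_u=I$.*

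*Proof.* Let $t>0$ be small. For (a), put $w=-b\mathbf 1+t(2\chi-\mathbf 1)$ and $u=\Pi(w)$. All components of $v=aKu$ are then negative. Choose $\eta$ with $K^*\eta=-rw$.

For (b), put $v=t(\mathbf 1-2\chi)$, $u=w=K^{-1}(v^+-a^{-1}v^-)$ and $\eta=-r(K^*)^{-1}u$.

In both cases (2.2) holds with $y_d=v-\eta$. □

The *model problem* is the Dirichlet problem for the Poisson equation on the unit square, with control in the whole domain and a uniform right-triangle mesh of step $h$. Then $K=K^*=(-\Delta_h)^{-1}$, where $\Delta_h$ is the five-point Laplacian. Both (A) and (B) hold.

The orthonormal eigenvectors of $-\Delta_h$ are $2\sin(i\pi x_1)\sin(j\pi x_2)$, with eigenvalues at least $4(i^2+j^2)$. Counting lattice points in a quarter disk, and expanding $e_l$ in these eigenvectors, gives
$$\sigma_l\le\frac1{5l},\qquad\|Ke_l\|^2\le\frac{h^2}4\sum_{i,j\ge1}(i^2+j^2)^{-2}\le h^2,\tag{2.4}$$
where $\sigma_1\ge\sigma_2\ge\dots$ are the eigenvalues of $K$.

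### 2.2. Conjugate gradient methods

**Theorem 2.1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Consider the model problem with*
$$\gamma\ge2,\qquad1\le\ell\le\gamma^{1/4},\qquad2h\gamma\sqrt\ell\le1.$$
*Let $B$ be any SPD operator. It may depend on $h,r,\varepsilon,b$ and $\ell$.*

*(a) There is $y_d$ with a nondegenerate solution at which*
$$\mathcal N_\ell(H,B)\ge c\,\gamma^{1/4}\ell^{1/2}/\ln\gamma.$$

*(b) If $\varepsilon\le\varepsilon_0$, there are arbitrarily small $y_d$ with nondegenerate solutions at which the control bounds are inactive and*
$$\mathcal N_\ell(\widehat H,B)\ge c\min\big\{\varepsilon^{-1/2}\ell,\ \gamma^{1/4}\ell^{1/2}/\ln\gamma\big\}.$$

*Proof.* Scalar factors do not change $\mathcal N_\ell$. By Lemma 2.1, it suffices to find $\chi$ for which the bound holds for
$$H_\chi=I+\beta K^2+\gamma'KDK.$$
In case (a), $H_\chi=aH$, with $\beta=0$ and $\gamma'=\gamma$. In case (b), $H_\chi=\widehat H/r$, with $\gamma'=1/(r\varepsilon)$ and $\beta=\varepsilon\gamma'$. Taking $\varepsilon_0\le1$, we have $\gamma/2\le\gamma'\le\gamma$ in both cases.

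Let $k$ be the integer part of the asserted lower bound. If $k=0$ there is nothing to prove. Otherwise we show that $\mathcal N_\ell(H_\chi,B)>k$ for some $\chi$.

*Choice of the parameters.* The constants $C$ below do not depend on $c$. For small $c$ we have $k\le\gamma^{1/4}\ell^{1/2}\le\gamma^{3/8}$. So the number $m$ of Theorem 1.1 is at most $C\ln\gamma$. Let $n$ be the least perfect square not smaller than $km^2$. Then
$$n\le Cc\,\gamma^{1/4}\ell^{1/2}\ln\gamma,\qquad n^2\le Cc^2\gamma,\qquad k^2n^2/\ell^2\le Cc^4\gamma.\tag{2.5}$$
Divide the domain into $n$ open squares of side $n^{-1/2}$. For small $c$ this side is at least $4h$. Let $D_j$ select the nodes in the $j$th square, and put
$$H_0=I+\beta K^2,\qquad V_j=\gamma'KD_jK.$$

*Verification of (1.1).* On the $j$th square, in coordinates with origin at its corner, let
$$\varphi_j=\sin^2(\pi\sqrt n\,x_1)\sin^2(\pi\sqrt n\,x_2),$$
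and extend this function by zero. Its gradient is Lipschitz, and $|\Delta_h\varphi_j|\le4\pi^2n$. The function $\Delta_h\varphi_j$ is nonzero at no more than $4/(nh^2)$ nodes. Also $\varphi_j\ge1/4$ at no fewer than $1/(16nh^2)$ nodes. Hence $\|\Delta_h\varphi_j\|\le Cn\|\varphi_j\|$.

For $x_j=-\Delta_h\varphi_j$ we have $Kx_j=\varphi_j$. Thus $V_ix_j=0$ for $i\ne j$, and
$$\frac{(V_jx_j,x_j)}{(H_0x_j,x_j)}\ge\frac{\gamma'}{Cn^2+\beta}.$$
Since $\Gamma\le C(1+k^2/\ell^2)$, estimates (2.5) give $\Gamma n^2\le Cc^2\gamma'$. In case (b) we also have $\Gamma\beta\le C(\varepsilon_0+c^2)\gamma'$. So (1.1) holds when $c$ and $\varepsilon_0$ are small. Let $p$ be the vector given by Theorem 1.1.

*Passage to an active set.* Put $\pi_i=p_j$ for nodes $i$ in the $j$th square, and $\pi_i=0$ for the remaining nodes. Then $H(p)=H_0+G$, where $G=\gamma'K\operatorname{diag}(\pi)K\le\gamma K^2$. Choose the $\chi_i$ independently with means $\pi_i$, and put $f_i=\sqrt{\gamma'}H(p)^{-1/2}Ke_i$. Then
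$$X=H(p)^{-1/2}(H_\chi-H(p))H(p)^{-1/2}=\sum_i(\chi_i-\pi_i)f_i\otimes f_i.$$
Since $H(p)\ge I+G$, estimates (2.4) give $\|f_i\|^2\le\gamma h^2$ and
$$\sum_i\pi_i\|f_i\|^2=\operatorname{tr}(H(p)^{-1}G)\le\sum_l\min\{1,\gamma\sigma_l^2\}\le\sqrt\gamma.$$
Therefore, in the Frobenius norm,
$$\mathbb E\|X\|_F^2\le\sum_i\pi_i\|f_i\|^4\le\gamma^{3/2}h^2\le\frac1{4\sqrt\gamma\,\ell}\le\frac1{4k^2}.$$
Some $\chi$ thus has $\|X\|\le1/(2k)$. For this $\chi$ the operator $H_\chi$ satisfies (1.2), and the result follows. □

**Remark 2.1.** Part (a) applies to the linear systems in a semismooth Newton method for $P(\eta)=0$. It also applies to nonlinear iterations with
$$\eta^{j+1}\in\eta^0+\operatorname{span}\{B^{-1}P(\eta^0),\dots,B^{-1}P(\eta^j)\},$$
as long as they stay in the neighborhood where $P$ is affine. The coefficients may be chosen adaptively. This includes line searches, nonlinear conjugate gradients and Anderson acceleration.

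The next result shows that Theorem 2.1 is sharp up to the factor $\ln\gamma$.

**Theorem 2.2.** *For the model problem with any $h$, any $\ell\ge1$ and any active sets,*
$$\mathcal N_\ell(H,I)\le C(\gamma^{1/4}\ell^{1/2}+\ell),$$
$$\mathcal N_\ell(\widehat H,rI+K^2)\le C\min\{a^{1/2}\ell,\ \gamma^{1/4}\ell^{1/2}+\ell\}.$$

*Proof.* A Chebyshev polynomial of degree $C\ell\sqrt\nu$, normalized at $0$, is at most $e^{-\ell}$ in modulus on a positive interval with endpoint ratio $\nu$. As in [14], we remove each outlying eigenvalue $\lambda$ by a factor $1-t/\lambda$. Put $n=\lceil\gamma^{1/4}\ell^{1/2}\rceil$, so that
$$\ell\sqrt{1+\gamma/n^2}\le\ell+n.$$

The eigenvalues of $(rI+K^2)^{-1}\widehat H$ lie in $[1,a]$. By (2.4), all but $n$ of them are at most $1+\gamma/n^2$. This proves the second estimate.

For the first, put $\vartheta=1/(rn^2)$, so that $a\vartheta=\gamma/n^2$. By (2.4), $r^{-1}KD_uK$ is a sum of two positive semidefinite operators, one of rank at most $n$ and one of norm at most $\vartheta$. The eigenvalues of $A^{-1}$ belong to $\{1/a,1\}$. Hence the spectrum of $H$ lies in
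$$I_1=[1/a,1/a+\vartheta]\quad\text{and}\quad I_2=[1,1+\vartheta],$$
except for at most $n$ eigenvalues between these intervals and at most $n$ to their right.

If $\vartheta\ge1/5$, the interval $[1/a,1+\vartheta]$ has endpoint ratio at most $6\gamma/n^2$, and the preceding argument applies.

Let $\vartheta<1/5$. Let $q_1$ be the Chebyshev polynomial for $I_1$, of degree $k_1\le C(\ell+n)$. Define
$$q(t)=q_1(t)(1-t)^s\prod_\lambda(1-t/\lambda),\qquad s=2k_1+4n+\lceil\ell\rceil,$$
where the product runs over the exceptional eigenvalues. On $I_1$ we have $|q|\le|q_1|\le e^{-\ell}$.

The monic Chebyshev polynomial for $I_1$ has modulus at least $(\vartheta/4)^{k_1}$ at $0$. On $I_2$ this gives $|q_1|\le(5/\vartheta)^{k_1}\le\vartheta^{-2k_1}$. Each exceptional eigenvalue exceeds $\vartheta$, so its factor is at most $\vartheta^{-2}$ in modulus on $I_2$. Thus
$$|q|\le\vartheta^{s-2k_1-4n}\le e^{-\ell}\quad\text{on }I_2.$$
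Finally, $\deg q\le C(\ell+n)$. □

### 2.3. Methods with coefficients independent of the data

We return to a general $K$. We now allow different matrices at every step, but exclude adaptively chosen coefficients.

A *$k$-step scheme* $\mathcal S$ receives $y_d$ and an initial guess $z^0=(u^0,\eta^0)$. At step $j$ it evaluates $(v^j)^+$ and $\Pi(w^j)$, in either order. Each argument is an affine function of $y_d$, $z^0$ and all earlier evaluations. The output $z^k$ is also such a function. The affine maps are arbitrary, except that they do not depend on $y_d$ or $z^0$. Their cost is not counted.

The scheme is *consistent* if the following holds whenever $z^0$ is a nondegenerate solution for $y_d$:

- the output is $z^k=z^0$;
- at every step, the components of $v^j$ and $w^j\pm b\mathbf 1$ have the same strict signs as those of $v$ and $w\pm b\mathbf 1$ in (2.2).

Methods (2.17), (2.22), (2.26) and (2.34) of [1] are consistent. So are their variants with momentum, prescribed step sizes and other linear preconditioners outside the projections, as well as the usual splitting methods. Indeed, the gradient and the resolvents of the penalty are affine combinations of an argument and its positive part. At a solution these methods use arguments that are positive multiples of $v_i$ and points $u_i+t(w_i-u_i)$ with $t>0$.

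We measure errors in the norm
$$|||z|||^2=r\|u\|^2+a^{-1}\|\eta\|^2.$$
The *local factor* $e(\mathcal S)$ is the supremum of the induced norm of $\partial z^k/\partial z^0$ over all nondegenerate solutions. An estimate $|||z^k-z|||\le\delta\,|||z^0-z|||$ for all $y_d$, even one valid only near the solution, implies $e(\mathcal S)\le\delta$.

**Theorem 2.3.** *Let $\mathcal S$ be a consistent $k$-step scheme.*

*(a) Under (A),*
$$e(\mathcal S)\ge\frac{\kappa-1}{2\kappa}\rho(\kappa)^k-\frac\gamma4\max_i\|Ke_i\|^2.\tag{2.6}$$

*(b) Under (B), with $\kappa_0=1+\sigma^2/(\varepsilon(r+\sigma^2))$,*
$$e(\mathcal S)\ge\frac{\sigma\sqrt r}{r+\sigma^2}\Big(\frac{\kappa_0-1}{2\kappa_0}\rho(\kappa_0)^k-\frac1{4r\varepsilon}\max_i\|K^*e_i\|^2\Big).$$
*This remains true if the supremum defining $e(\mathcal S)$ is restricted to arbitrarily small data with inactive control bounds.*

*Proof.* For each $\chi$ take the data from the corresponding part of Lemma 2.1. Fix a direction $g$ independent of $\chi$. Run the scheme with data $y_d+sg$, starting from the solution $z(y_d)$.

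By consistency, no argument crosses a kink when $s$ is small. The evaluations of $(\cdot)^+$ and $\Pi$ then multiply increments by $I-D_y$ and $D_u$, respectively. Only one of these matrices depends on $\chi$, and it is applied at most $k$ times in succession. Therefore
$$z^k=z(y_d)+sZ(\chi),$$
where $Z=(Z_u,Z_\eta)$ is a polynomial of degree at most $k$.

Consistency also says that the scheme reproduces $z(y_d+sg)$ when started there. Differentiating this identity gives $Z+(\partial z^k/\partial z^0)z'=z'$. Hence
$$|||Z(\chi)-z'|||\le e(\mathcal S)\,|||z'|||.\tag{2.7}$$

(a) Take $R=\sqrt\gamma K$ in Theorem 1.2, and put $g=\phi$. By (2.3),
$$\eta'=-(I+RDR^*)^{-1}\phi,\qquad|||z'|||^2=a^{-1}F(\chi)\le a^{-1}.$$
So (2.7) gives $|Q-F|\le e(\mathcal S)$ for $Q=-(Z_\eta,\phi)$. Now apply (1.6).

(b) Put $W=rI+K^*K$ and $R=\varepsilon^{-1/2}W^{-1/2}K^*$. Choose unit singular vectors with $K\phi=\sigma g$ and $K^*g=\sigma\phi$. Then $\phi$ is an eigenvector of $RR^*$ for its largest eigenvalue $\kappa_0-1$. By (2.3),
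$$(u',\phi)=\sigma(\widehat H^{-1}\phi,\phi)=\frac{\sigma}{r+\sigma^2}F(\chi).$$
The same equations give
$$r\|u'\|^2+(A^{-1}\eta',\eta')=-(A^{-1}g,\eta').$$
Since $a^{-1}I\le A^{-1}\le I$, it follows that $|||z'|||\le1$. For $Q=\sigma^{-1}(r+\sigma^2)(Z_u,\phi)$, inequality (2.7) yields
$$|Q-F|\le\frac{r+\sigma^2}{\sigma\sqrt r}\,e(\mathcal S).$$
Apply (1.6), using $\|Re_i\|^2\le\|K^*e_i\|^2/(r\varepsilon)$. □

**Theorem 2.4.** *For every $K\ne0$ and $k\ge2$ there are consistent $k$-step schemes with the following properties:*

*(a) one has $e(\mathcal S)\le2\kappa\rho(\kappa)^{k-2}$;*

*(b) another satisfies $|||z^k-z|||\le\sqrt2\,\rho(\kappa)^{k/2}|||z^0-z|||$ for all $y_d$ and $z^0$.*

*Proof.* (a) Define $\eta(u)=Ku-\varepsilon^{-1}(Ku)^--y_d$. First compute $u^1=\Pi(-K^*\eta^0/r)$. Then apply $k-2$ Chebyshev steps for the interval $[1,\kappa]$ to the equation
$$u-\Pi(-K^*\eta(u)/r)=0.$$
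Finally output the resulting $u$ together with $\eta(u)$.

Near a nondegenerate solution, the error of $u^1$ lies in the range of $D_u$, and
$$\sqrt r\,\|u^1-u\|\le\sqrt{\kappa-1}\,|||z^0-z|||.$$
On this invariant subspace the Jacobian $I+r^{-1}D_uK^*AK$ is symmetric, with spectrum in $[1,\kappa]$. The Chebyshev steps therefore reduce the error by the factor $2\rho(\kappa)^{k-2}$. Recovering $\eta$ costs at most a factor $\sqrt\kappa$.

(b) We use the Peaceman–Rachford method [15], with the parameter choice familiar from [16]. In the variable $x=(\sqrt r\,u,\eta/\sqrt a)$, system (2.2) becomes
$$\mathcal Ax+\mathcal M(x)\ni0,\qquad\mathcal A=I+J,\qquad J=\sqrt\gamma\begin{pmatrix}0&K^*\\-K&0\end{pmatrix}.$$
The operator $\mathcal M$ is diagonal and maximal monotone. Its first component is the normal cone of the scaled box, and its second is $a^{-1/2}(y_d+(a-1)v^+)$. With $t=\sqrt\kappa$, iterate
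$$(tI+\mathcal A)x^{j+1}=\big(2t(tI+\mathcal M)^{-1}-I\big)(tI-\mathcal A)x^j.$$
The resolvent requires one evaluation of each nonlinearity. At the solution the arguments are $u+(w-u)/t$ and $tv+(a-1)v^+$, so the scheme is consistent.

The reflected resolvent is nonexpansive. Since $J$ is skew with $\|J\|^2=t^2-1$, every vector $\xi$ satisfies
$$\|(tI\pm\mathcal A)\xi\|^2=(t\pm1)^2\|\xi\|^2+\|J\xi\|^2,$$
and hence
$$\|(tI-\mathcal A)\xi\|^2\le\rho(\kappa)\|(tI+\mathcal A)\xi\|^2.$$
So each step contracts the error by $\sqrt{\rho(\kappa)}$ in the norm $\|(tI+\mathcal A)\xi\|$. This norm lies between $(t+1)\|\xi\|$ and $\sqrt2(t+1)\|\xi\|$. □

**Corollary 2.1.** *Consider the finite element problems on a quasi-uniform family of meshes satisfying (A). Fix $r$ and $\varepsilon$, assume that $\|K\|\to\sigma_*>0$ as $h\to0$, and put $\kappa_*=1+\gamma\sigma_*^2$. Suppose that consistent schemes satisfy*
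$$e(\mathcal S_{h,k})\le C_1\varrho^k$$
*for all $k\ge2$ and all $h\le h_0$, with $C_1$ independent of $h$ and $k$. Then $\varrho\ge\rho(\kappa_*)$. Conversely, such schemes, $C_1$ and $h_0$ exist for every $\varrho>\rho(\kappa_*)$.*

*Proof.* Let $y=Ke_i$, and let $m_i$ be the lumped mass of the control node $i$. Test the state equation with $y$. Uniform coercivity and the two-dimensional discrete Sobolev inequality [19] give
$$\|y_h\|_{H^1}^2\le C_2m_i^{1/2}\|y_h\|_\infty\le C_3\big(m_i(1+|\ln h|)\big)^{1/2}\|y_h\|_{H^1},$$
with constants independent of $h$. Since $m_i=O(h)$ for both types of control, $\max_i\|Ke_i\|\to0$.

Let $h\to0$ in (2.6), and then take $k$th roots and let $k\to\infty$. This gives $\varrho\ge\rho(\kappa_*)$. The converse is Theorem 2.4(a). □

**Remark 2.2.** Under (B) and without control bounds, (2.1) can be written in terms of the state. It is then the sum of a function that is strongly convex with modulus $1+r/\sigma^2$ and a penalty with $1/\varepsilon$-Lipschitz gradient. For such a sum, the Peaceman–Rachford variant of [3, Theorem 3.4 and formula (53)] converges globally with the factor $\rho(\kappa_0)$. This is exactly the factor in Theorem 2.3(b).

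## Conclusions

The estimate of $O(\gamma)$ iterations per digit in [1] can be improved as follows when the linear algebra does not use the active set.

- For consistent schemes with data-independent coefficients, under the assumptions of Corollary 2.1, the best local count is of order $\gamma^{1/2}$. The optimal factor is known exactly, and a globally convergent method attains its square root.
- For conjugate gradients on the linearized model problem, the best exponent is $1/4$. No SPD preconditioner improves on $LM_y^{-1}L^T$ by more than a factor $O(\ln\gamma)$ in the range of Theorem 2.1.
- In that range, an SPD preconditioner for the Uzawa equation that gives an iteration count independent of $\gamma$ must depend on the active set.

All lower bounds are worst-case statements, and we have not optimized their constants. The data in Lemma 2.1(a) are not asserted to be bounded uniformly in the parameters, whereas those in Lemma 2.1(b) are arbitrarily small. We do not know whether the logarithm in Theorem 2.1 is necessary, or whether that theorem extends to coarser meshes or to the unreduced indefinite system. Theorem 2.2 concerns the linearized equations and does not give a global $O(\gamma^{1/4})$ bound for the nonlinear problem.
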